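# Loop corrections in dense particle tracking and a second-order formula for the permanent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of two images of identical diffusing particles is a permanent, which Belief Propagation (BP) approximates by neglecting loops. We determine what is neglected. For $N$ particles at unit density in $d$ dimensions, we take $N\to\infty$ and then let the true and trial diffusivities grow at a bounded ratio. The loop correction per particle is then asymptotic to $[\zeta(1+d/2)-1]/[2(4\pi\kappa)^{d/2}]$, where $\kappa$ is the trial diffusivity. Keeping closed walks up to length $2m$ leaves a relative bias of order $m^{-d/2}$ in the inferred diffusivity, while one determinant removes the bias in this limit. These results follow from a general formula for the permanent of a doubly stochastic matrix. When the entries are small and few singular values are close to one, the formula gives the first correction to the van der Waerden bound, with its exact coefficient and a power-saving error. The matrix may be sparse and need not have a spectral gap.

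---

When particles travel farther between two images than the distance that separates them, their trajectories cannot be identified. Their law of motion can still be inferred by summing over all assignments. Chertkov, Kroc, Krzakala, Vergassola and Zdeborová [1] approximated this sum by BP. They observed that loops contribute even in the thermodynamic limit, and they left the structure of this contribution open. Exact representations of the correction are known [2,3], but they involve the full loop series or another permanent.

General bounds are too coarse to evaluate it. The ratio of an $n\times n$ permanent to its Bethe approximation [4] lies between $1$ and $2^{n/2}$ [5,6]. Recent work improves on that approximation [7], and deterministic algorithms now reach factors $(1+\gamma)^n$ and $e^{o(n)}$ [8]. These algorithms give no formula for the correction. For two Poisson images, Woo [11] obtained the low-density expansion of the exact likelihood, through the entropy of the hidden assignment.

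The closest result is McCullagh's formula [9]. It states that
$$\operatorname{per}A\sim \frac{n!}{n^n}\prod_{i\ge2}(1-\sigma_i^2)^{-1/2}$$
for doubly stochastic matrices with entries $O(1/n)$ whose singular values $\sigma_2,\sigma_3,\dots$ stay away from one. There the product is bounded. Han and Niles-Weed [10] proved a related determinantal upper bound for positive semidefinite matrices. In tracking, each particle has far fewer than $n$ plausible partners, the gap closes, and the correction is exponential in $n$. Our aim is to treat this regime.

We first define the model and state the results. Appendices A–C prove the formula for the permanent, and Appendix D applies it to tracking.

## I. Models

**Two images of diffusing particles.** We use the purely diffusive experiment of [1]. The positions $X_1,\dots,X_N$ are independent and uniform in a $d$-dimensional cube of volume $N$. The second image consists of the points $Y_i=X_i+\xi_i$, with independent centered Gaussian displacements of covariance $\kappa^*I$. Particles may leave the cube. Up to a constant factor, the likelihood of a trial diffusivity $\kappa$ is
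$$Z=\operatorname{per}P,\qquad P_{ij}=(2\pi\kappa)^{-d/2}e^{-|Y_j-X_i|^2/2\kappa}.$$
We write
$$s=d/2,\qquad \lambda=(\kappa^*)^{s},\qquad V=N/\lambda,\qquad t=\kappa/\kappa^*.$$
Thus $\lambda$ is the number of particles in a diffusion volume and $V$ is the number of such volumes. "With high probability" refers to $N\to\infty$ at fixed $\lambda$.

**Scaling and the Bethe approximation.** With maxima over doubly stochastic matrices $B$, define
$$S=\max_B\sum_{ij}B_{ij}\ln\frac{P_{ij}}{B_{ij}},\qquad 
\ln Z_{BP}=\max_B\sum_{ij}\Big[B_{ij}\ln\frac{P_{ij}}{B_{ij}}+(1-B_{ij})\ln(1-B_{ij})\Big].$$
The second expression is the variational form of BP [2,4], and we also write $Z_{BP}=\operatorname{per}_BP$. The first maximum is attained at the Sinkhorn matrix $A$, obtained by rescaling the rows and columns of $P$ to have unit sums. Hence
$$Z=e^S\operatorname{per}A,\qquad Z_{BP}=e^S\operatorname{per}_BA.$$

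**Sums over closed walks.** For any $n\times n$ doubly stochastic matrix $A$ with singular values $\sigma_i$, put
$$\varepsilon=\Big(\frac1n\sum_{ij}A_{ij}^3\Big)^{1/2},\qquad L_m=\operatorname{tr}(A^TA)^m.$$
The parameter $\varepsilon$ is at most the largest entry, and $L_1=\|A\|_F^2\le n\varepsilon$. The number $L_m$ is the total weight of closed walks of length $2m$ that start at a column. For a cutoff $\rho\in(0,1]$, set
$$\Phi=-\ln\det\big(I-(1-\rho)A^TA\big)=\sum_{m\ge1}\frac{(1-\rho)^m}{m}L_m,\qquad 
\mathcal N=\sum_i\frac{\rho\sigma_i^2}{1-(1-\rho)\sigma_i^2}.$$
The quantity $\mathcal N$ is a smoothed count of the singular values within $\rho$ of one.

## II. Results

**The permanent to second order.**

**Theorem 1.** *There are absolute constants $a\in(0,1/100]$ and $K$ such that every $n\times n$ doubly stochastic matrix satisfies, with $\rho=\varepsilon^a$,*
$$-Kn\varepsilon^{1+a}\ \le\ \ln\operatorname{per}A+n-\tfrac12\Phi\ \le\ K\big(n\varepsilon^{1+a}+\mathcal N\big)\ln^2(e/\varepsilon).$$

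For example, take a $\Delta$-regular bipartite graph on $n+n$ vertices, $\Delta\ge2$, whose normalized biadjacency matrix has $\sigma_2\le1-\gamma$. Here $\varepsilon=1/\Delta$, and the logarithm of the number of perfect matchings is
$$n\ln\frac{\Delta}{e}-\frac12\sum_{i\ge2}\ln(1-\sigma_i^2)+O_\gamma\big((n\Delta^{-1-a}+1)\ln^2\Delta\big).$$
For $\Delta\le n/2$ the spectral term has order $n/\Delta$. No assumption on short cycles is needed.

The term $\mathcal N$ cannot be removed. For disjoint copies of the complete bipartite graph of degree $\Delta$, the middle expression in Theorem 1 has order $\mathcal N\ln(1/\varepsilon)$.

The Bethe approximation retains only the shortest walks. We show in Appendix B that
$$0\le\ln\operatorname{per}_BA+n-\tfrac12L_1\le Kn\varepsilon^2. \tag{1}$$
Within the stated errors, the loop correction is therefore the sum of the terms $m\ge2$ of $\Phi/2$.

**The likelihood of two dense images.** Define $\ln Z_{\det}=S-N+\Phi/2$, using the Sinkhorn matrix and $\rho=\varepsilon^a$. Let
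$$\mathcal E(t)=(4\pi t)^{-s}\sum_{l\ge1}\Big[\Big(l-\frac12+\frac1{2t}\Big)^{-s}-l^{-s}\Big].$$

**Theorem 2.** *Fix $d\ge1$ and $T>1$, and let $\lambda$ be sufficiently large. With high probability, simultaneously for all $t\in[1/T,T]$,*
$$\Big|\frac{\ln Z+N}{V}-\mathcal E(t)-\frac{\zeta(1+s)}{2(4\pi t)^s}\Big|\le\lambda^{-a/3}.$$
*The same holds for $Z_{\det}$. It holds for $Z_{BP}$ with $\zeta(1+s)$ replaced by $1$. In particular,*
$$\frac1N\ln\frac{Z}{Z_{BP}}=\frac{\zeta(1+d/2)-1}{2(4\pi\kappa)^{d/2}}\,\big(1+O_{d,T}(\lambda^{-a/3})\big).$$

In dimensions one, two and three, the correction per particle is approximately $0.227\,\kappa^{-1/2}$, $0.0257\,\kappa^{-1}$ and $0.00383\,\kappa^{-3/2}$. It is small, but the whole variation of $N^{-1}\ln Z$ over the window has the same order $1/\lambda$. Loops therefore affect inference at leading order.

**The limit of finitely many corrections.** A natural way to improve BP is to keep closed walks up to a fixed length:
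$$\ln Z_m=S-N+\sum_{l\le m}\frac{L_l}{2l}.$$
By (1), the case $m=1$ agrees with BP to the present accuracy. Let $r_m$ be the solution of
$$k(r):=\sum_{l\ge1}\Big[2l^{-s}-(2l-1)\Big(l-\frac12+\frac1{2r}\Big)^{-s-1}\Big]=\sum_{l\le m}l^{-1-s}.$$

**Corollary 3.** *The solution is unique and exceeds $1$. As $m\to\infty$,*
$$r_m-1\sim\frac{2\,m^{-s}}{s(s+1)\,[2\zeta(s+1)-\zeta(s+2)]}.$$
*Fix $m\ge1$, $T>r_m$ and $\gamma>0$, and let $\lambda$ be sufficiently large. With high probability, every maximizer of $Z_m$ over $t\in[1/T,T]$ lies within $\gamma$ of $r_m$, and every maximizer of $Z_{\det}$ over this window lies within $\gamma$ of $1$.*

Within this hierarchy, a relative accuracy $\gamma$ at high density requires walks whose length has order $\gamma^{-2/d}$.

## III. Discussion

The determinant has a probabilistic origin. Let each row $i$ independently choose column $j$ with probability $A_{ij}$. The permanent is the probability that every column is chosen once, and the column counts have covariance $I-A^TA$. We condition the counts to equal one, a column at a time. A count with mean one and variance $1-\delta$ contributes about $e^{-1+\delta/2}$. The conditioning replaces the covariance by nearly its Schur complement, and the successive variances multiply to a determinant.

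The elimination of columns through stable polynomials is due to Gurvits [12]. What we add is control of the covariance along the elimination, from both sides. In tracking, $L_m$ becomes the return probability of a Gaussian walk multiplied by the volume. The sum over $m$ then has the form of the cycle sum of an ideal Bose gas at zero chemical potential, which explains the zeta function.

We have not optimized the exponent $a$, and the results give no quantitative prediction for the few hundred particles simulated in [1]. Theorem 1 applies to the Sinkhorn matrix of any transport model, but we have evaluated its terms only for pure diffusion.

## Appendix A: Conditioning on one count

In Appendices A–C, $K$ denotes absolute constants, and $\|\cdot\|_1$ is the trace norm.

**Stable vectors.** Call a random vector $\nu$ of nonnegative integers *stable* if its generating function $Q$ is a homogeneous polynomial that does not vanish when all variables have positive imaginary part. The column counts above are stable, with $Q(z)=\prod_i(Az)_i$.

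Differentiation, setting a variable to zero, positive rescaling of variables, and products preserve stable polynomials, unless the result is zero [12,13]. So does replacing a variable by a convex combination of variables. In particular, conditioning on $\nu_j=1$ and exponential tilting preserve stable vectors.

Put
$$m=\nabla\ln Q(\mathbf 1),\qquad C=-\nabla^2\ln Q(\mathbf 1),\qquad x_j=m_j-1,\qquad \delta_j=C_{jj}.$$
The vector $\nu$ has mean $m$ and covariance $\operatorname{diag}(m)-C$. For column counts, $C=A^TA$.

We use the Helton–Vinnikov theorem [14]. It states that a real homogeneous polynomial $p(x,y,z)$ with $p(1,0,0)=1$, which is real-rooted in $x$ for all real $y,z$, equals $\det(xI+yM+zW)$ for some real symmetric matrices $M,W$. Thus, for each index $j$ and real vector $v$,
$$Q(\mathbf 1+ue_j+\tau v)=\det(I+uM+\tau W).$$
Since $Q$ has nonnegative coefficients, $0\preceq M\preceq I$. The same holds for $W$ when $v=e_k$. When $v=\mathbf 1$, we may take $W=I$.

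Expanding the logarithm gives
$$m_j=\operatorname{tr}M,\qquad \delta_j=\operatorname{tr}M^2,\qquad (Cv)_j=\operatorname{tr}MW,\qquad v^TCv=\operatorname{tr}W^2.$$
The coefficients of $u\tau^2$ and $u^2\tau^2$ show that
$$B_j(v)=\operatorname{tr}MW^2,\qquad D_j(v)=2\operatorname{tr}M^2W^2+\operatorname{tr}(MW)^2$$
are quadratic forms in $v$, independent of the representation. Both are nonnegative, and $\operatorname{tr}M^2W^2\le D_j(v)\le3\operatorname{tr}M^2W^2$.

Let $b_{jk}=B_j(e_k)$ and $w_j=\min(1,\sqrt{\delta_j})$, so that $\|M\|\le w_j$. The coefficient $\operatorname{tr}M^2W$ of $u^2\tau$ is linear in $v$ and equals $b_{kj}$ at $v=e_k$. Taking $v=e_k$ and $v=\mathbf 1$ gives
$$C_{jk},\,b_{jk}\ge0,\qquad \sum_kC_{jk}=m_j,\qquad \sum_kb_{kj}=\delta_j,\qquad 0\preceq C\preceq\operatorname{diag}(m), \tag{2}$$
$$C_{jk}^2\le m_jb_{jk},\qquad b_{jk}\le w_kC_{jk},\qquad D_j(e_k)\le3\min(w_kb_{kj},\,w_jb_{jk}). \tag{3}$$

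**Lemma 4.** *Let $y=|x_j|+\delta_j$, and suppose that $y\le1/4$ or $x_j=0$. Let primes refer to the other coordinates conditioned on $\nu_j=1$. Write $c=(C_{jk})_{k\ne j}$, and let $C_{-j}$ be $C$ without row and column $j$. Then:*

*(a) $\ln\mathbb P(\nu_j=1)\le-1+\delta_j/2+K\delta_j^{3/2}$. If $x_j=0$, also $\ln\mathbb P(\nu_j=1)\ge-1+\delta_j/2$.*

*(b) $|m_k'-m_k|\le K(yC_{jk}+b_{kj})$.*

*(c) $C'=C_{-j}+cc^T+E$, where $|v^TEv|\le K\big(yB_j(v)+D_j(v)\big)$.*

*Proof.* The count $\nu_j$ is distributed as a sum of independent Bernoulli variables whose parameters $p_l$ are the eigenvalues of $M$. If $\sum p_l=1$, the weighted arithmetic–geometric mean inequality gives
$$\mathbb P(\nu_j=1)=\sum_lp_l\prod_{i\ne l}(1-p_i)\ge\prod_l(1-p_l)^{1-p_l}\ge e^{-1+\delta_j/2}.$$

Take $v$ with $v_j=0$, and define
$$M(\tau)=M^{1/2}(I+\tau W)^{-1}M^{1/2},\qquad \Pi(X)=\partial_u\det(I+uX)\big|_{u=-1},\qquad \Psi(\tau)=\ln\Pi(M(\tau)).$$
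Then $\Psi(0)=\ln\mathbb P(\nu_j=1)$, and conditioning adds $\Psi(\tau)-\Psi(0)$ to $\ln Q(\mathbf 1+\tau v)$. With dots denoting derivatives at zero,
$$(m'-m)\cdot v=\dot\Psi,\qquad v^T(C'-C_{-j})v=-\ddot\Psi.$$

Suppose first that $y\le1/4$, so that $\|M\|\le1/2$. Put $\pi_r=\operatorname{tr}M(\tau)^r$ and $\pi=\sum_{r\ge1}\pi_r$. Then $\Psi=\ln\pi-\sum_r\pi_r/r$, and $\ln\pi\le\pi-1$ proves the upper bound in (a). At zero we have $|\pi-1|\le2y$ and
$$\dot\Psi=\sum_r\Big(\frac1\pi-\frac1r\Big)\dot\pi_r,\qquad \ddot\Psi=\sum_r\Big(\frac1\pi-\frac1r\Big)\ddot\pi_r-\Big(\frac{\dot\pi}{\pi}\Big)^2,$$
where
$$\dot\pi_r=-r\operatorname{tr}M^rW,\qquad \ddot\pi_r=2r\operatorname{tr}M^rW^2+r\sum_{l=1}^{r-1}\operatorname{tr}M^lWM^{r-l}W.$$
Taking $v=e_k$ proves (b). For general $v$, we have $\dot\pi_1=-c\cdot v$ and $\ddot\pi_1=2B_j(v)$. For $r\ge2$, computing in an eigenbasis of $M$ gives
$$|\dot\pi_r|\le r2^{2-r}\sqrt{\delta_jD_j(v)},\qquad |\ddot\pi_r|\le r(r+1)2^{2-r}D_j(v).$$
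Since $(c\cdot v)^2\le m_jB_j(v)$, these estimates prove (c).

Suppose now that $x_j=0$ and $y>1/4$. The upper bound in (a) is trivial. For complex $X$, Cauchy's estimate gives $|\Pi(X)|\le e^{2\|X\|_1}$. Hence the first two derivatives of $\Pi$ at $M$ are bounded with respect to the trace norm. Moreover,
$$\Pi(M)\ge1/e,\qquad \|\dot M\|_1^2\le B_j(v),\qquad \|\ddot M\|_1=2B_j(v),$$
and $\|\dot M\|_1=C_{jk}$ when $v=e_k$. This proves (b) and (c). ∎

If $-F\preceq E\preceq F$, then $\|E\|_1\le\operatorname{tr}F$. So when $x_j=0$, equations (2) and (3) give, for every index set $J$,
$$\sum_k|m_k'-m_k|\le K\delta_j,\qquad \|E_J\|_1\le K\delta_j\max_{k\in J}w_k. \tag{4}$$
The subscript $J$ denotes a principal submatrix.

## Appendix B: The lower bound

Theorem 1 is trivial when $\varepsilon$ is bounded below, because $e^{-n}\le\operatorname{per}A\le1$. We therefore assume that $\varepsilon$ is small. Write $\Phi_\theta(X)=-\ln\det(I-\theta X)$. This function is convex on the symmetric matrices with $\theta X\prec I$, and its gradient is $\theta(I-\theta X)^{-1}\succeq0$. In this appendix, $\theta=1-\rho$ and $\eta=\rho^6$.

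**Choosing a tilt.** By continuity, assume that all entries of $A$ are positive. Choose $z_n=1$, and then $z_{n-1},\dots,z_1>0$ in turn, so that the counts tilted by $z$ satisfy
$$\mathbb E(\nu_j\mid\nu_1=\dots=\nu_{j-1}=1)=1\quad\text{for all }j.$$
This is possible because the conditional mean depends only on $z_j,\dots,z_n$. For $j<n$ it runs from $0$ to $n-j+1$ as $z_j$ increases, and for $j=n$ it equals one.

The tilted counts come from the row-stochastic matrix $A'_{ij}=A_{ij}z_j/(Az)_i$, and
$$\ln\operatorname{per}A=\mathcal D+\ln\operatorname{per}A',\qquad \mathcal D=\sum_{ij}A_{ij}\ln\frac{A_{ij}}{A'_{ij}}\ge0.$$
Condition these counts in the order $1,\dots,n$. Let $\Delta$ be the sum of the values $\delta_j$, each taken just before $j$ is conditioned. Lemma 4(a) gives
$$\ln\operatorname{per}A+n\ge\mathcal D+\Delta/2. \tag{5}$$
Since $\Phi\le n\varepsilon/\rho$, we may assume that $\mathcal D,\Delta\le n\varepsilon/\rho$.

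**Following the determinant.** Call $k$ *bad* if $m_k>1+\eta$ or $\delta_k>\eta$ at some stage up to its turn. By (4), the total decrease of all the $m_k$ and $\delta_k$ during the process is at most $K\Delta$. At their own turns the means equal one and the $\delta_k$ sum to $\Delta$. There are thus at most $K\Delta/\eta$ bad indices.

Let $J$ be the set of good indices not yet conditioned. By (2), $I-\theta C_J\succeq(\rho/2)I$ at every stage. If the next index $j$ is good, the Schur complement formula gives
$$\Phi_\theta(C_J)=-\ln(1-\theta\delta_j)+\Phi_\theta(X),\qquad X=\Big(C_{-j}+\frac{\theta\,cc^T}{1-\theta\delta_j}\Big)_{J\setminus j}.$$
Here $\theta/(1-\theta\delta_j)\le1$, so the first term is at most $\delta_j$. If $j$ is bad, take $X=C_J$.

In both cases $I-\theta X\succeq(\rho/2)I$ and $X\preceq(C'-E)_{J\setminus j}$. Convexity and (4) yield
$$\Phi_\theta(X)\le\Phi_\theta(C'_{J\setminus j})+K\sqrt\eta\,\delta_j/\rho.$$
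Summing over all steps, with $J_0$ the set of all good indices,
$$\Phi_\theta\big((A'^TA')_{J_0}\big)\le\Delta+Kn\varepsilon\rho. \tag{6}$$

**Removing the tilt.** Let $A''$ equal $\min(A,A')$ entrywise on good columns and zero elsewhere. The expansion of $\Phi_\theta$ in closed walks shows that $\Phi_\theta(A''^TA'')$ is at most the left side of (6).

For $0<u'\le u$ we have $u\ln(u/u')-u+u'\ge(u-u')^2/2u$. Therefore
$$\sum_{ij}\frac{(A_{ij}-A''_{ij})^2}{A_{ij}}\le2\mathcal D+K\Delta/\eta\le Kn\varepsilon\rho^{-7}.$$
By Cauchy–Schwarz and $\sum A_{ij}^3=n\varepsilon^2$, it follows that $\|A-A''\|_F^2\le Kn\varepsilon^{3/2}\rho^{-7/2}$. Both matrices have norm at most one, so
$$\Phi-\Phi_\theta(A''^TA'')\le\frac2\rho\|A\|_F\|A-A''\|_F\le Kn\varepsilon^{5/4}\rho^{-11/4}\le Kn\varepsilon\rho.$$
Together with (5) and (6), this proves the lower bound in Theorem 1. ∎

**Proof of (1).** Let $h(b)=b+(1-b)\ln(1-b)$, so that $b^2/2\le h(b)\le(b^2+b^3)/2$. Taking $B=A$ gives the lower bound. The upper bound follows by summing over the entries the inequality
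$$b\ln(u/b)+b+h(b)\le u+u^2/2+Ku^3,\qquad u,b\in[0,1].$$
Its left side is negative for $b>e^2u$. For $b\le e^2u$, use $b\ln(u/b)+b\le u-(b-u)^2/(2e^2u)$ and $h(b)\le u^2/2+Ku|b-u|+Ku^3$. ∎

## Appendix C: The upper bound

We follow the covariance accurately until a fraction of about $\rho$ of the columns remains. The next lemma handles those last columns. It requires nothing of their means.

**Lemma 5.** *For a stable vector, a set $J$ of at most $n$ coordinates, and any $\varepsilon\in(0,1]$,*
$$\ln\mathbb P(\nu_J=\mathbf 1)+|J|\le K\ln^2(e/\varepsilon)\sum_{k\in J}\delta_k+n\varepsilon^2.$$

*Proof.* We begin with a way to reset the means in $J$ to one, using an extra variable $z_0$.

- If $m_k>1$, replace $z_k$ by $z_k/m_k+(1-1/m_k)z_0$. This thins the count and decreases $\delta_k$.
- If $m_k=1-w<1$, multiply $Q$ by $[wz_k/r+(1-w/r)z_0]^r$ with $r\ge2$. This adds an independent binomial count and increases $\delta_k$ by $w^2/r$.

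Both operations preserve stability. The increase in $\delta_k$ can be made arbitrarily small by taking $r$ large, and we omit it below. Resetting lowers $\ln\mathbb P(\nu_J=\mathbf 1)$ by at most $2\sum_J|x_k|$.

A bounded tilt pays for the initial reset. Minimize the convex function $F(u)=\ln Q(e^u)-\sum_Ju_k$ over $u\in[-2,2]^J$, with the other coordinates zero. At the minimizer, the tilted means satisfy $u_kx_k=-2|x_k|$. Convexity and $F(0)=0$ give $F(u)\le-2\sum_J|x_k|$. Also
$$\mathbb P(\nu_J=\mathbf 1)=e^{F(u)}\,\mathbb P_u(\nu_J=\mathbf 1).$$
So tilting followed by resetting does not decrease the probability. Along the tilt, the derivative of $\delta_k$ is $2u_k\delta_k-2\sum_lu_lb_{lk}$, which is at most $8\delta_k$ by (2). It therefore suffices to treat vectors with all means in $J$ equal to one.

For such vectors put $\eta=\ln^{-2}(e/\varepsilon)$. We prove by induction on $p=|J|$ that
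$$\ln\mathbb P(\nu_J=\mathbf 1)+p\le\omega_p\operatorname{tr}C_J+n\varepsilon^2,\qquad \omega_p=\frac1\eta\prod_{n\varepsilon^2<l\le p}\Big(1+\frac{K_1\sqrt\eta}{l}\Big).$$
The claim is trivial for $p\le n\varepsilon^2$. If some $k\in J$ has $\delta_k>\eta$, drop the constraint on $\nu_k$. This costs $1\le\omega_p\delta_k$.

Otherwise, condition on $\nu_j=1$ for a uniformly chosen $j\in J$, and reset the means. By Lemma 4(a) and (4), this costs at most $K\delta_j$. The expected new trace is at most
$$\operatorname{tr}C_J+\frac1p\big(\operatorname{tr}C_J^2-\operatorname{tr}C_J+K\sqrt\eta\operatorname{tr}C_J\big)\le\Big(1+\frac{K\sqrt\eta}{p}\Big)\operatorname{tr}C_J,$$
because $0\preceq C_J\preceq I$. The induction closes for a large absolute constant $K_1$. Finally, $\omega_n\le K/\eta$. ∎

**Random elimination.** Return to the column counts of $A$, and now put $\eta=\varepsilon^{1/8}$. We maintain an active set $J$, initially all columns. Each active index has a clock of rate one. When the clock of $j$ rings, we condition on $\nu_j=1$ and remove $j$.

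At the start and after each ring, we *drop* from $J$ every index with $\delta_k>\eta$ or $|x_k|>\eta$, without conditioning on it. We stop at time $\tau_0=\ln(1/\rho)$.

Let $\Delta$ be the sum of the $\delta_j$ at their ringing times, and let $n_{\rm drop}$ count the dropped indices. For every realization, Lemmas 4(a) and 5 give
$$\ln\operatorname{per}A+n\le\big(\tfrac12+K\sqrt\eta\big)\Delta+n_{\rm drop}+K\ln^2(e/\varepsilon)\operatorname{tr}C_J(\tau_0)+n\varepsilon^2. \tag{7}$$

**Few indices are dropped.** Put $u_k=x_k^4+\delta_k^2$. When $j$ rings, Lemma 4 and (3) give
$$|\delta_k'-\delta_k|\le Kb_{jk},\qquad |x_k'-x_k|\le Ku_j^{1/4}C_{jk}.$$
Since $b_{jk}\le\delta_k$ and $C_{jk}\le2$,
$$u_k'-u_k\le K\delta_kb_{jk}+K(u_j+u_k)C_{jk}.$$
By (2), the sum of the right side over $j,k\in J$ is at most $K\sum_Ju_k$.

Freeze $u_k$ when $k$ is dropped. Initially $\sum u_k\le\sum A_{ij}^3=n\varepsilon^2$. By Gronwall's inequality, the expected sum over active and dropped indices stays below $\rho^{-K}n\varepsilon^2$. Each dropped index contributes at least $\eta^4$. Up to time $\tau_0$ we therefore have
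$$\mathbb E\,n_{\rm drop}\le\rho^{-K}n\varepsilon^{3/2},\qquad \mathbb E\operatorname{tr}C_J\le\rho^{-K}n\varepsilon. \tag{8}$$
The exponent $K$ does not depend on $a$.

**An almost conserved quantity.** Let $\rho'$ be $\rho$ or $\rho/2$, and put
$$\theta(\tau)=1-\rho'e^\tau,\qquad \mathcal Y(\tau)=\Phi_{\theta(\tau)}(C_J)+\Delta(\tau).$$
Between rings, $\mathcal Y$ has derivative $-\sum_{j\in J}g_j$, where
$$g_j=(1-\theta)\big[C_J(I-\theta C_J)^{-1}\big]_{jj}.$$

When $j$ rings, compare $C'$ with $\hat C=C_{-j}+cc^T/(1-\delta_j)$, both restricted to $J\setminus j$. Lemma 4(c) and (3) give
$$\|C'-\hat C\|_1\le K\sqrt\eta\sum_{k\in J}b_{jk}\le K\sqrt\eta.$$
With (2) and Lemma 4(b), this shows that $C_J$, $C'$ and $\hat C$ have norm at most $1+K\sqrt\eta$. For each of these matrices $X$,
$$I-\theta X\succeq\tfrac12(1-\theta)I\succeq\tfrac14\rho I.$$
In particular, $0\le g_j\le2\delta_j$.

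Evaluate $\det\big(I-\theta C_J-(1-\theta)e_je_j^TC_J\big)$ once by a Schur complement and once as a rank-one update. This gives
$$(1-\delta_j)\det(I-\theta\hat C)=(1-g_j)\det(I-\theta C_J).$$
The jump of $\mathcal Y$ is therefore
$$g_j+O\Big(\delta_j^2+\rho^{-1}\sqrt\eta\sum_{k\in J}b_{jk}\Big).$$
The terms $g_j$ cancel the continuous drift in expectation. By (2), the errors sum over $j\in J$ to at most $K\rho^{-1}\sqrt\eta\operatorname{tr}C_J$. Dropping an index changes $\mathcal Y$ by at most $\ln(4/\rho)$.

Using (8), and choosing the absolute constant $a$ small enough, we obtain
$$\mathbb E\,\mathcal Y(\tau_0)=\Phi_{1-\rho'}(A^TA)+O(n\varepsilon\rho),\qquad \mathbb E\,n_{\rm drop}\le n\varepsilon\rho.$$
For $\rho'=\rho$ we have $\theta(\tau_0)=0$, so $\mathbb E\Delta=\Phi+O(n\varepsilon\rho)$. For $\rho'=\rho/2$ we have $\theta(\tau_0)=1/2$, and $\Phi_{1/2}(C_J)\ge\frac12\operatorname{tr}C_J$. Subtracting the two identities gives
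$$\mathbb E\operatorname{tr}C_J(\tau_0)\le2\big[\Phi_{1-\rho/2}(A^TA)-\Phi\big]+Kn\varepsilon\rho\le2\mathcal N+Kn\varepsilon\rho.$$
Taking expectations in (7) completes the proof of Theorem 1. ∎

## Appendix D: The Sinkhorn matrix of two dense images

Constants now depend on $d$ and $T$. Put $\ell=(\ln\lambda)^{2/3}$. We write $\tilde O(x)$ for a bound $Ke^{K\ell}x=\lambda^{o(1)}x$, and call a quantity *negligible* if it is smaller than every power of $1/\lambda$.

**Proposition 6.** *For large $\lambda$, with high probability, for all $t\in[1/T,T]$ and $1\le m\le\lambda^{1/4}$,*
$$\varepsilon=\tilde O(\lambda^{-1}),\qquad \frac SV=\mathcal E(t)+\tilde O(\lambda^{-1/2}),\qquad \frac{L_m}{V}=(4\pi mt)^{-s}+\tilde O(m\lambda^{-1/2}).$$

The proof linearizes the scaling equations, as in work on Euclidean matching and entropic transport [15]. Rescale lengths so that $\kappa^*=1$. The density is then $\lambda$, and $P_{ij}=p(Y_j-X_i)/\lambda$, where $p$ is the Gaussian density of covariance $tI$. Fix $t$ for now.

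For any doubly stochastic $B$ and any numbers $f_i,g_j$,
$$\sum B_{ij}\ln\frac{P_{ij}}{B_{ij}}+\frac12\|A-B\|_F^2\ \le\ S\ \le\ \sum P_{ij}e^{f_i+g_j}-N-\sum_i(f_i+g_i). \tag{9}$$
The first inequality holds because $S-\sum B\ln(P/B)=\sum B\ln(B/A)$ and the entries are at most one. The second follows from $b\ln(u/b)+b\le u$. We construct $B,f,g$ that nearly close the gap.

**One block.** Let $\Omega$ be a cube of side $R=\lceil\lambda^{12}\rceil$ and volume $v$, divided into unit cells. Consider a Poisson number $n$, of mean $\lambda v$, of pairs starting in $\Omega$. Fold each $Y_i$ into $\Omega$ by reflection in the faces, obtaining $\tilde Y_i$.

Let $e_k$, $k\in(\pi/R)\mathbb Z_{\ge0}^d$, be the orthonormal cosine basis. The reflected heat kernel is
$$q(x,y)=\sum_k\varphi_ke_k(x)e_k(y),\qquad \varphi_k=e^{-t|k|^2/2}.$$
The method of images gives $q(x,y)\ge p(y-x)$ and $|\partial^\gamma q(x,y)|\le K_\gamma(1+|x-y|)^{|\gamma|}p(y-x)$. Put
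$$\tilde P_{ij}=q(X_i,\tilde Y_j)/\lambda,\qquad \mu_X=\lambda^{-1}\sum\delta_{X_i}=dx+\alpha,\qquad \mu_Y=\lambda^{-1}\sum\delta_{\tilde Y_i}=dy+\beta.$$
The coefficients $\alpha_k\pm\beta_k$ are centered and uncorrelated, with variances $2(1\pm\varphi_k^*)/\lambda$, where $\varphi^*_k=e^{-|k|^2/2}$.

Define functions $f,g$ by
$$f_k+g_k=-\frac{\varphi_k(\alpha_k+\beta_k)}{1+\varphi_k},\qquad f_k-g_k=\frac{\varphi_k(\alpha_k-\beta_k)}{1-\varphi_k},$$
with $f_0=g_0$. They solve $f+qg=-q\beta$ and $g+qf=-q\alpha$. Put $H(x,y)=f(x)+g(y)$.

Call the block *good* if the following conditions hold.

1. All $|\xi_i|\le\ell$, and $n-\lambda v=\tilde O(\sqrt{\lambda v})$.
2. Both $\alpha$ and $\beta$ give mass $\tilde O(\lambda^{-1/2})$ to each axis-parallel box inside a cell.
3. The function $f+g$, and the derivatives of $f$ and $g$ of orders $1$ to $d$, are uniformly $\tilde O(\lambda^{-1/2})$.
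4. Everywhere, $|f|,|g|\le\sqrt R$.

These conditions fail with negligible probability. The first follows from Gaussian and Poisson tails. Each quantity in conditions 2 and 3 is a centered Poisson sum of variance $O(1/\lambda)$, to which one pair contributes at most $K(1+|\xi|)/\lambda$. For condition 3, this uses
$$1-\varphi_k\asymp1-\varphi_k^*\asymp\min(|k|^2,1),\qquad |e_k(X)-e_k(\tilde Y)|\le Kv^{-1/2}|k||\xi|.$$
For condition 4, the corresponding bounds are $O(R/\lambda)$ and $K(1+|\xi|)(\ln R)/\lambda$. Now truncate at $|\xi|=\ell$, apply Bernstein's inequality on a net of polynomial size, and extend by monotonicity in the box or by polynomial Lipschitz bounds.

On a good block, $H=\tilde O(\lambda^{-1/2})(1+|x-y|)$. Integration by parts also shows that integrating a function over a cell against $\alpha$ or $\beta$ gives $\tilde O(\lambda^{-1/2})$ times its $C^d$ norm.

**Exact row and column sums.** On a good block, put $B^0_{ij}=\tilde P_{ij}(1+H_{ij})$, where $H_{ij}=H(X_i,\tilde Y_j)$. Its row sums are $1+r_i$, with
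$$r_i=\int (qH)(X_i,y)\,\beta(dy)=\tilde O(\lambda^{-1}).$$
Its column sums $1+c_j$ satisfy the same bound.

The signed measure $q\,[(1+H)\,dx\,dy+\alpha\otimes dy+dx\otimes\beta]$ has marginals exactly $\mu_X$ and $\mu_Y$. Subtracting it from $q(1+H)\,\mu_X\otimes\mu_Y$ leaves
$$\mathcal J=q\,\big[\alpha\otimes\beta+H(\alpha\otimes dy+dx\otimes\beta+\alpha\otimes\beta)\big].$$
For cells $U\ni x$ and $U'\ni y$, we have $|\mathcal J(U\times U')|\le\tilde O(\lambda^{-1})e^{K|x-y|}q(x,y)$. Also $\lambda\mathcal J(U\times\Omega)=\sum_{X_i\in U}r_i$, and likewise for columns.

Let $n_U$ and $n'_U$ count the points $X_i$ and $\tilde Y_j$ in $U$. Let $\bar r_U$ and $\bar c_U$ be the cell averages of the excesses. For $X_i\in U$ and $\tilde Y_j\in U'$, define
$$B_{ij}=B^0_{ij}-\frac{\lambda\mathcal J(U\times U')}{n_Un'_{U'}}-\mathbf 1_{U=U'}\Big(\frac{r_i-\bar r_U}{n'_U}+\frac{c_j-\bar c_U}{n_U}\Big).$$
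All row and column sums now equal one. For pairs at distance at most $\ell$,
$$B_{ij}=\tilde P_{ij}e^{H_{ij}}\big(1+\tilde O(\lambda^{-1})\big). \tag{10}$$
For the other pairs, both $B_{ij}$ and $\tilde P_{ij}e^{H_{ij}}$ are negligible. Mixing $B$ with a negligible multiple of the uniform matrix makes it nonnegative, and changes all sums below negligibly.

By (10), $\|B-\tilde P\|_F^2=\tilde O(v/\lambda)$ and
$$\sum B_{ij}\ln\frac{\tilde P_{ij}}{B_{ij}}=\mathcal V+\tilde O(v/\lambda),\qquad \mathcal V:=\sum\tilde P_{ij}e^{H_{ij}}-n-\sum_iH_{ii}. \tag{11}$$
We may replace $\tilde P$ by $P$ on the left. For pairs within distance $\ell$, the logarithm of their ratio is negligible unless $X_i$ is within $R^{1/3}$ of the boundary. There are $O(\lambda vR^{-2/3})$ such rows, and on them the logarithm is $O(\ell^2)$.

**The value and the traces of a block.** Expand $e^H$ to second order. The equations for $f$ and $g$ give, up to errors $\tilde O(v\lambda^{-1/2})$,
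$$\sum\tilde P(1+H)-n=-\lambda\langle\alpha,q\beta\rangle,\qquad \sum\tilde PH^2=\lambda\iint qH^2,\qquad \sum H_{ii}=\lambda\langle f,\alpha\rangle+\lambda\langle g,\beta\rangle.$$
To the same accuracy, $\mathcal V$ equals
$$\Xi=\frac\lambda4\sum_k\frac{\varphi_k(\alpha_k+\beta_k)^2}{1+\varphi_k}-\frac\lambda4\sum_{k\ne0}\frac{\varphi_k(\alpha_k-\beta_k)^2}{1-\varphi_k}.$$
The second moment of $\Xi$ is polynomial in $\lambda$, so bad blocks contribute negligibly to its mean. That mean is
$$\mathbb E\,\Xi=\frac12+\sum_{k\ne0}\frac{\varphi_k(\varphi_k^*-\varphi_k)}{1-\varphi_k^2}=v\big[\mathcal E(t)+O(1/R)\big].$$
The last step is a Riemann sum of a smooth function with Gaussian decay. The integral is evaluated by expanding $(1-\varphi^2)^{-1}$ in a geometric series.

Next, let $G_X$ have entries $\sqrt{\varphi_k\varphi_l}\int e_ke_l\,d\mu_X$, and define $G_Y$ similarly. Then $\operatorname{tr}(\tilde P^T\tilde P)^m=\operatorname{tr}(G_XG_Y)^m$, and
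$$\mathbb E\|G_X-\operatorname{diag}\varphi\|_F^2=\lambda^{-1}\int q(x,x)^2dx\le Kv/\lambda.$$
The nonzero spectrum of $G_X$ is that of $\big(q(X_i,X_j)/\lambda\big)_{ij}$. On a good block, row and column sums show that $G_X$, $G_Y$ and $\tilde P$ have operator norm at most $1+\tilde O(\lambda^{-1/2})$. Their Frobenius norms are $O(\sqrt v)$.

For $m\le\lambda^{1/4}$, replace the factors $G_X,G_Y$ by $\operatorname{diag}\varphi$ one at a time. Since $\sum_k\varphi_k^{2m}=v[(4\pi mt)^{-s}+O(1/R)]$, this gives
$$\mathbb E\Big[\mathbf 1_{\rm good}\big|\operatorname{tr}(\tilde P^T\tilde P)^m-v(4\pi mt)^{-s}\big|\Big]=\tilde O(mv\lambda^{-1/2}). \tag{12}$$

**Joining the blocks.** Tile the full cube with blocks, assigning each pair according to $X_i$. Only $o(N)$ pairs are left over. As $N\to\infty$, the contents of any two blocks converge to independent Poisson samples, with bounded density ratio. Averages over blocks therefore converge in probability to the Poisson expectations.

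On the left of (9), use the matrix $B$ on each good block and the identity elsewhere. By (11), the first sum is at least $\sum_{\rm good}\mathcal V-\tilde O(V/\lambda)$ with high probability.

On the right, call a pair *interior* if its block is good and $X_i$ is at distance at least $R^{1/3}$ from the block's boundary. Give it the potentials $f(X_i)$ and $g(Y_i)$. Give every other pair $f_i=g_i=-2\sqrt R$. There are $O(NR^{-2/3})$ such pairs, and they change the linear term by $O(NR^{-1/6})=O(V/\lambda)$.

For two interior pairs in one block, $P_{ij}e^{f_i+g_j}\le\tilde P_{ij}e^{H_{ij}}$. Every other term is at most
$$Ke^{-\sqrt R}\,e^{-|X_i-Y_j|^2/4T},$$
because either a potential equals $-2\sqrt R$ or the distance is at least $R^{1/3}$. The sum of $e^{-|X_i-Y_j|^2/4T}$ has mean $O(\lambda N)$ and variance $O_\lambda(N)$. So the right side of (9) is at most $\sum_{\rm good}\mathcal V+\tilde O(V/\lambda)$.

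This proves the estimate of $S$, and it also shows that $\|A-B\|_F^2=\tilde O(N/\lambda^2)$. Hence
$$\sum A_{ij}^3\le4\sum B_{ij}^3+4\|A-B\|_F^2=\tilde O(N/\lambda^2).$$
Moreover, $A$ is within Frobenius distance $\tilde O(\sqrt{V/\lambda})$ of the direct sum of the good matrices $\tilde P$, padded with zeros. Replacing factors one at a time and using (12) gives the estimate of $L_m$.

It remains to make the estimates simultaneous in $t$. Apply them on a grid of spacing $\lambda^{-3}$ in $[1/2T,2T]$. The function $S+sN\ln t$ is monotone and convex in $1/t$, and it is $O(N)$ at the endpoints. It is therefore $KN$-Lipschitz on $[1/T,T]$.

If $t_0$ is the grid point just below $t$, then $P(t)\ge(t_0/t)^sP(t_0)$ entrywise. Taking $B=A(t_0)$ in (9) gives $\|A(t)-A(t_0)\|_F^2\le KN\lambda^{-3}$. All three estimates thus extend to $t$. ∎

**Proof of Theorem 2.** Since $\varepsilon\ge L_1/N$, Proposition 6 gives $\rho=\lambda^{-a+o(1)}$. In the series for $\Phi$, and in $\mathcal N=\rho\sum_m(1-\rho)^{m-1}L_m$, the terms with $m>\lambda^{1/4}$ contribute a negligible multiple of $V$. Summing the others, and using $s\ge1/2$, gives
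$$\Phi/V=\zeta(1+s)(4\pi t)^{-s}+O(\sqrt\rho),\qquad \mathcal N/V=O(\sqrt\rho).$$
The errors in Theorem 1 are therefore at most $V\lambda^{-a/2+o(1)}$. This proves the statements about $Z$ and $Z_{\det}$. Equation (1) gives the statement about $Z_{BP}$. ∎

**Proof of Corollary 3.** By Proposition 6 and Theorem 2, the normalized objectives approach $\mathcal E(t)+w/[2(4\pi t)^s]$ uniformly on the window as $\lambda\to\infty$. Here $w=\sum_{l\le m}l^{-1-s}$ for $Z_m$, and $w=\zeta(1+s)$ for $Z_{\det}$.

Termwise differentiation shows that the derivative in $t$ has the sign of $k(t)-w$. The function $k$ is strictly decreasing, with $k(1)=\zeta(1+s)$ and $k(\infty)<0$. The limiting maximizer is thus unique, and it equals $r_m>1$ or $1$, respectively. The asymptotics of $r_m$ follow from
$$k'(1)=-\tfrac12(s+1)\,[2\zeta(s+1)-\zeta(s+2)],\qquad \sum_{l>m}l^{-1-s}\sim m^{-s}/s.\qquad∎$$

## References

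[1] M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola and L. Zdeborová, Proc. Natl. Acad. Sci. USA 107, 7663 (2010); arXiv:0909.4256.

[2] M. Chertkov, L. Kroc and M. Vergassola, *Belief propagation and beyond for particle tracking*, arXiv:0806.1199.

[3] Y. Watanabe and M. Chertkov, J. Phys. A 43, 242002 (2010).

[4] P. O. Vontobel, IEEE Trans. Inf. Theory 59, 1866 (2013).

[5] A. Schrijver, J. Combin. Theory Ser. B 72, 122 (1998); L. Gurvits, arXiv:1106.2844.

[6] N. Anari and A. Rezaei, *A tight analysis of Bethe approximation for permanent*, SIAM J. Comput. 54 (2025).

[7] N. Anari, arXiv:2608.28031; I. Narang and W. Perkins, arXiv:2608.31061.

[8] D. Dong and V. Jain, arXiv:2609.11049; S. Kudria, J. Luo and M. Majid, arXiv:2609.10516.

[9] P. McCullagh, J. Stat. Comput. Simul. 84, 404 (2014).

[10] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341.

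[11] J. O. Woo, *The geometry of correspondence entropy in Poisson displacement channels*, arXiv:2612.16082.

[12] L. Gurvits, Electron. J. Combin. 15, R66 (2008).

[13] J. Borcea, P. Brändén and T. M. Liggett, J. Amer. Math. Soc. 22, 521 (2009).

[14] J. W. Helton and V. Vinnikov, Comm. Pure Appl. Math. 60, 654 (2007); A. S. Lewis, P. A. Parrilo and M. V. Ramana, Proc. Amer. Math. Soc. 133, 2495 (2005).

[15] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Phys. Rev. E 90, 012118 (2014); Z. Harchaoui, L. Liu and S. Pal, *Asymptotics of discrete Schrödinger bridges via chaos decomposition*, Bernoulli 30 (2024).
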